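# When Predicted Noise Reveals the Cause: A Short Consistency Proof for Bivariate Denoising Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Bivariate Denoising Diffusion (BiDD) orients a causal pair by denoising each variable given the other and measuring how much the predicted noise depends on the conditioning variable. Meier, Hiremath, Ghosal and Gan state that, with infinite data, their rule is correct for identifiable additive noise models. We prove this statement in a few lines, without density or smoothness assumptions. The proof uses the fact that their rule awards ties to $X\to Y$.

The original argument also aims to exclude ties. We show that this stronger claim is false under the theorem's stated hypotheses, and we give a short proof of it under a tail condition. Whether ties can occur under the extra smoothness conditions of the original appendix is left open.

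## 1 Introduction

An *additive noise model* (ANM) writes an effect as a function of its cause plus independent noise. Such a representation rarely exists in both directions, so it can reveal which variable is the cause [2]. BiDD [1] looks for this asymmetry with a conditional denoiser. Its main guarantee is Theorem 4.2 of [1]. The only earlier proof we know is the original one, a nested case analysis of the denoiser's functional form.

**Contributions.**

- **Short Consistency Proof:** We prove the theorem exactly as stated, from one identity for conditional expectations (Theorem 4.2).
- **Strict Separation:** We exclude ties under a tail condition that covers every mediator-free simulation in [1]. One quantile formula replaces the case analysis (Lemma 4.1, Theorem 4.3).
- **Existence of Ties:** We construct an identifiable ANM with a tie (Theorem 4.4). No proof under the stated hypotheses can therefore avoid the tie convention. This construction is the only long argument here, and the other results do not use it.

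## 2 Problem Setup

The model of [1] has $T\ge0$ unobserved mediators:

$$Z_0=X,\qquad Z_i=f_i(Z_{i-1})+\varepsilon_i\quad(1\le i\le T+1),\qquad Y=Z_{T+1},\tag{2.1}$$

where $X,\varepsilon_1,\dots,\varepsilon_{T+1}$ are mutually independent. A mediator $Z_i$, $1\le i\le T$, is *nonlinear* if $Y=h(Z_i)+\tilde\varepsilon$ with $h$ not affine and $\tilde\varepsilon\perp Z_i$.

**Assumption 2.1 (Model).** The pair $(X,Y)$ follows (2.1) and has no nonlinear mediator.

**Assumption 2.2 (No Backward ANM).** There is no measurable $g$ with $X-g(Y)\perp Y$.

The identifiability constraint of [1] implies Assumption 2.2, and the two coincide when $T=0$.

Let $\tilde X=X+\varepsilon_X$ and $\tilde Y=Y+\varepsilon_Y$, with fresh standard Gaussian noises. As in [1], infinite data and consistent estimation mean that the mutual information $\mathrm{MI}$ takes its population value and that the predictions are

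$$\hat\varepsilon_Y=\mathbb E[\varepsilon_Y\mid\tilde Y,X],\qquad \hat\varepsilon_X=\mathbb E[\varepsilon_X\mid\tilde X,Y].$$

**Decision Rule 1 (BiDD [1]).** Return $X\to Y$ when $\mathrm{MI}(\hat\varepsilon_Y,X)\le \mathrm{MI}(\hat\varepsilon_X,Y)$, and $Y\to X$ otherwise.

## 3 Limits of Prior Work

**The Original Argument.** To show $\hat\varepsilon_X\not\perp Y$, the appendix of [1] splits the predictor into two univariate terms and an interaction term. It argues that $Y$, or a noise dependent on $Y$, cannot cancel from this expression, and it infers statistical dependence.

That inference is invalid, as the causal direction shows. If $Y=X+N$ with independent non-Gaussian $N$, then (4.2) below gives $\hat\varepsilon_Y=\psi(\tilde Y-X)$ with $\psi$ not affine. This predictor has an interaction term involving $X$, yet it is independent of $X$.

**Laws of Scores.** Excluding ties leads to the question of whether a density is determined, up to translation, by the law of its score. The closest earlier result is due to Cordero-Erausquin and Klartag [3], who prove this for essentially continuous log-concave densities. Our lemma combines Parzen's density-quantile function [4] with analyticity, so it needs a condition on only one tail. The MMSE conjecture and its recent counterexample [5] concern a related question, about one moment at all noise levels rather than the whole law at one level.

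## 4 Consistency of Denoising-Based Discovery

### 4.1 Predicted Noise and Independence

**Causal Direction.** Start from $Y=f_{T+1}(Z_T)+\varepsilon_{T+1}$ and work backwards. Suppose $Y$ is $h(Z_i)$ plus a linear combination of later noises, with $i\ge1$. Assumption 2.1 makes $h$ affine, so substituting for $Z_i$ gives the same form with $Z_{i-1}$. We arrive at

$$Y=f(X)+N,\qquad N\perp X.\tag{4.1}$$

The pairs $(\tilde Y,X)$ and $(N+\varepsilon_Y,X)$ determine each other, and $X\perp(N,\varepsilon_Y)$. Hence

$$\hat\varepsilon_Y=\mathbb E[\varepsilon_Y\mid N+\varepsilon_Y,X]=\mathbb E[\varepsilon_Y\mid N+\varepsilon_Y]\ \perp\ X.\tag{4.2}$$

This is the computation of [1, §4.1] for linear $f$, which works unchanged in general.

**Anticausal Direction.** This part is needed only to exclude ties. Let $\phi$ be the standard Gaussian density. For a probability measure $\mu$, the density $p=\mu*\phi$ is positive, real-analytic and vanishes at infinity. We call $s_p=-p'/p$ its *score*, and the distribution of $s_p$ under $p$ its *score law*.

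Let $\mu_y$ be the law of $X$ given $Y=y$. Put $p_y=\mu_y*\phi$ and $s_y=s_{p_y}$. Bayes' rule gives Tweedie's formula [6]:

$$\mathbb E[\varepsilon_X\mid\tilde X=x,Y=y]=\frac{\int(x-u)\phi(x-u)\,\mu_y(du)}{p_y(x)}=s_y(x).\tag{4.3}$$

Thus $\hat\varepsilon_X\perp Y$ exactly when almost all the $p_y$ have the same score law.

Say that $p$ has a *simple tail* if, for some $x_0$, its score is strictly increasing on $[x_0,\infty)$ and is at most $s_p(x_0)$ on $(-\infty,x_0]$.

**Lemma 4.1 (Recovery from the Score Law).** *If $\mu*\phi$ and $\nu*\phi$ have simple tails and the same score law, then $\nu$ is a translate of $\mu$.*

*Proof.* Let $P$ be the distribution function of $p=\mu*\phi$, and let $Q$ be the quantile function of the score law. For $x>x_0$, the simple tail gives $s_p(x)=Q(P(x))$. Therefore $p(x)=\int_x^\infty s_p\,p=\int_{P(x)}^1Q$, that is,

$$(P^{-1})'(u)=\Big(\int_u^1Q\Big)^{-1}\qquad\text{for $u$ near }1.$$

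The same formula holds for $\nu*\phi$, so the two quantile functions differ by a constant near $1$. After a translation, the densities agree on a half-line, and hence everywhere by analyticity. The Fourier transform of $\phi$ has no zeros, so the translated measures agree. ∎

### 4.2 Theoretical Guarantees

**Theorem 4.2 (Consistency; Theorem 4.2 of [1]).** *Under Assumption 2.1, with infinite data, Decision Rule 1 returns the true direction $X\to Y$.*

*Proof.* By (4.2), $\mathrm{MI}(\hat\varepsilon_Y,X)=0\le\mathrm{MI}(\hat\varepsilon_X,Y)$. ∎

In practice one wants a strict inequality. It makes the answer independent of the order in which the variables are supplied. It also ensures that consistent estimates of the two informations give the right answer with probability tending to one.

**Theorem 4.3 (Strict Separation).** *Suppose Assumptions 2.1 and 2.2 hold, together with either of the following:*

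1. *almost every $p_y$ has a simple tail;*
2. *in (4.1), $f$ is monotone and $N$ has a positive, strictly log-concave density.*

*Then $\mathrm{MI}(\hat\varepsilon_Y,X)=0<\mathrm{MI}(\hat\varepsilon_X,Y)$.*

*Proof.* Suppose $\hat\varepsilon_X\perp Y$. In case 1, (4.3) and Lemma 4.1 show that almost all the $\mu_y$ are translates of one law. Let $g(y)$ be the smallest median of $\mu_y$. Then $X-g(Y)\perp Y$, contradicting Assumption 2.2. Appendix A.2 reduces case 2 to case 1. ∎

Condition 1 holds if $X$ is bounded, or if the $\mu_y$ are log-concave, or if they are strongly log-concave outside a bounded interval (Appendix A.1). Condition 2 does not restrict the law of $X$. Some extra condition is necessary (proof in Appendix B):

**Theorem 4.4 (Ties Occur).** *There is an ANM $Y=f(X)+N$, with $X$ discrete, $f$ smooth and positive, and $N$ uniform, that has no backward ANM and satisfies $\mathrm{MI}(\hat\varepsilon_Y,X)=\mathrm{MI}(\hat\varepsilon_X,Y)=0$.*

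**Discussion.** This example meets every hypothesis in the statement of [1, Theorem 4.2], with $T=0$. If its variables are supplied in the opposite order, the rule errs.

The appendix of [1] additionally assumes positive, absolutely continuous densities and a three times differentiable $f$. Our example does not have such densities. Under those assumptions alone, we neither prove nor refute strict separation.

## References

1. D. Meier, S. Hiremath, P. Ghosal, K. Gan. When additive noise meets unobserved mediators: bivariate denoising diffusion for causal discovery. NeurIPS 2025. Numbering follows arXiv:2506.23374.
2. P. Hoyer, D. Janzing, J. Mooij, J. Peters, B. Schölkopf. Nonlinear causal discovery with additive noise models. NIPS 2008.
3. D. Cordero-Erausquin, B. Klartag. Moment measures. *J. Funct. Anal.*, 2015. arXiv:1304.0630.
4. E. Parzen. Nonparametric statistical data modeling. *JASA*, 1979.
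5. A counterexample to the MMSE conjecture. arXiv:2612.27963, 2026.
6. B. Efron. Tweedie's formula and selection bias. *JASA*, 2011.
7. H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
8. L. Wenliang, H. Kanagawa. Blindness of score-based methods to isolated components and mixing proportions. Preprint, 2020.
9. A. Carbery, M. Christ, J. Wright. Multidimensional van der Corput and sublevel set estimates. *JAMS*, 1999.
10. I. Nourdin, G. Poly. Convergence in total variation on Wiener chaos. *Stochastic Process. Appl.*, 2013.

## Appendix A: Conditions for Strict Separation

### A.1 Simple Tails

Differentiating (4.3) gives $s_y'(x)=1-v(x)$, where $v(x)$ is the variance of the posterior, which is proportional to $e^{xu-u^2/2}\mu_y(du)$. So the tail is simple whenever $\limsup_{|x|\to\infty}v(x)<1$. We use the Brascamp–Lieb inequality [7]: a law proportional to $e^{-au^2/2}$ times a log-concave function has variance at most $1/a$.

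**Bounded support.** As $x\to\pm\infty$, the posterior concentrates at an endpoint of the support. Hence $v(x)\to0$.

**Log-concave laws.** Here $v\le1$. The score is nondecreasing, analytic and nonconstant, so it is strictly increasing.

**Strongly log-concave tails.** Suppose $\mu_y$ has density $e^{-W}$ with $W''\ge c>0$ outside $[-A,A]$. Conditioned on $u>A$, the posterior has variance at most $1/(1+c)$. Its mean $m(x)$ has that variance as its derivative, so $m(x)=O(x)$ as $x\to\infty$.

The posterior's normalizing constant is at least a constant times $e^{(A+1)x}$. Thus the region $u\le A$ contributes $O(x^2e^{-x})$ to the second moment about $m(x)$. It follows that $\limsup_{x\to\infty}v(x)\le1/(1+c)$, and likewise at $-\infty$.

The mediator-free simulations of [1] use either a bounded cause, or a Gaussian cause and noise. In the Gaussian case, before rescaling, $W''=1+f'^2-(y-f)f''$. This tends to $1$ or $\infty$ for their tanh, neural-network and quadratic mechanisms.

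### A.2 Proof of Theorem 4.3, Case 2

Suppose $\hat\varepsilon_X\perp Y$. We show that all tails are simple.

Take $\mu_y(du)\propto p_N(y-f(u))P_X(du)$. Since $p_N$ is bounded, positive and continuous, $p_y(x)$ and $s_y(x)$ are jointly continuous. The score law is therefore the same for every $y$.

For $y<y'$, the ratio $p_N(y'-f(u))/p_N(y-f(u))$ is strictly increasing in $f(u)$. It is thus monotone in $u$. It is not almost surely constant, because Assumption 2.2 implies $X\not\perp Y$. Reweighting by such a function strictly moves a mean. So $s_y(x)$ is strictly monotone in $y$, in the same direction for all $x$.

Suppose some $s_{y_0}$ is not monotone in $x$. On some compact interval it then has a maximum or minimum that is attained only in the interior. This persists for $y$ near $y_0$. The extreme value is continuous and strictly monotone in $y$, so these values fill an interval.

Each such value $a$ is a critical value of some $s_y$. The common score law therefore gives $[a-\delta,a+\delta]$ mass at least $c_a\sqrt\delta$ for small $\delta$. This contradicts the almost-everywhere differentiability of its distribution function.

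Hence every $s_y$ is monotone. It is strictly increasing, because $p_y$ is analytic and integrable. ∎

## Appendix B: Proof That Ties Occur (Theorem 4.4)

We construct two measures that are not translates but whose Gaussian convolutions have the same score law. Widely separated copies of one measure nearly achieve this, an effect related to the blindness of scores to mixture weights [8]. We remove the error by adding further distant components, iterating as in the proof of the open mapping theorem.

**Notation.** Call $p=\mu*\phi$ *admissible* if $\mu$ is a nonzero finite symmetric measure and $|s_p|\le1$. Then $p(x+u)\le e^{|u|}p(x)$. Call $p$ a *lattice function* if also $\sup|s_p|<1$ and $\mu$ is carried by $m^{-1}\mathbb Z$ for some integer $m\geq1$. Call $p$ *normalized* if $\int p=1$.

Let $R_p$ be the image of $p\,dx$ under $V=-\log|s_p|$. Since $s_p$ is analytic and nonconstant, $R_p$ has a density on $[0,\infty)$, which we extend by zero. By symmetry, $R_p$ determines the score law. Weak convergence will mean convergence against bounded continuous functions.

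For $v\ge0$, the dilate $e^{-v}p(e^{-v}x)$ is admissible, because a Gaussian of variance $e^{2v}$ has $\phi$ as a convolution factor. Its image is $R_p(\cdot-v)$.

For bounded measurable $H$ and integrable $z$ on $[0,\infty)$, put

$$[H]=\sup_{p\text{ admissible, normalized}}\Big|\int HR_p\Big|,\qquad \|z\|=\sup_{[H]\le1}\Big|\int Hz\Big|.$$

Then $\|z\|_1\le\|z\|\le\infty$. Dilation gives $[H(\cdot+v)]\le[H]$ for $v\geq 0$.

### Step 1: An Interpolation Inequality

Fix $0<\gamma<1$. We claim that, for small $\eta>0$ and $H\in C_b^2[0,\infty)$,

$$\|H\|_{C^1}\le C_\gamma B,\qquad B:=\eta^{-1-\gamma}[H]+\eta\|H\|_{C^2}.\tag{B.1}$$

Put $L=\gamma\log(1/\eta)$. For $0\le t\le\eta$, define

$$b(u)=e^{-|u|}\min\{1,(|u|-L)_+\},\quad \ell_t=e^{-|u|}+tb,\quad g=b*\phi,\quad p_t=\ell_t*\phi.$$

For $u>0$ we have $1-t\le-\ell_t'/\ell_t\le1$. The score $s_t(x)$ is the average of $-\ell_t'/\ell_t$ with weight $\ell_t(u)\phi(x-u)$, so $p_t$ is admissible. For $x>0$, the relative weight of $u<0$ is $O(e^{x-x^2/2})$. Hence

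$$s_t=1-O(\eta)\quad\text{on }[L/2,\infty).$$

The identity $-p_t'(x)=\int_0^\infty(-\ell_t'(u))\{\phi(x-u)-\phi(x+u)\}\,du$ gives $s_t(x)\ge s_0(x)/4\ge c\min(x,1)$ for $x>0$. On $[0,L/2]$, both $g$ and $g''$ are $O(e^{-L^2/10})$, and $g'(0)=0$. So $g$, $g'$ and $g'/s_t$ are $O(\eta^3)$ there.

With $c_0=1-e^{-1}$, we also have $\int_0^\infty g=c_0\eta^\gamma$, $\int|g'|=O(\eta^\gamma)$ and $\int_{L/2}^\infty g'=O(\eta^3)$. Differentiating under the integral and splitting at $L/2$ yields

$$\begin{aligned}\frac12\frac d{dt}\int HR_{p_t}&=\int_0^\infty\Big\{(H+H')(V_t)\,g+H'(V_t)\frac{g'}{s_t}\Big\}dx\\&=c_0\eta^\gamma\big\{(H+H')(0)+O(\eta\|H\|_{C^2})\big\}.\end{aligned}$$

Integrating over $t\in[0,\eta]$ gives $|(H+H')(0)|\le CB$. Applying this to shifts of $H$ gives $\|H+H'\|_\infty\le CB$, and hence $|H(v)-H(0)e^{-v}|\le CB$. Integration against one fixed $R_p$ now gives $|H(0)|\le CB$. This proves (B.1).

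### Step 2: Smoothing

For $j\ge0$, let $U_j=\sum_{i>j}2^{-i}\xi_i$, with $\xi_i$ independent and uniform on $[0,1]$. Put $H_j=\mathbb E H(\cdot+U_j)$ and $z_j=\mathbb E z(\cdot-U_j)$, so that $\int Hz_j=\int H_jz$.

Suppose $[H]\le1$. Then $[H_j]\le1$. Moreover, $H_j(v)$ is the average of $H_{j+1}$ over $[v,v+2^{-j-1}]$. Therefore $H_j$ is smooth, and

$$\|H_j\|_{C^1}\le C2^j\|H\|_\infty,\qquad \|H_j\|_{C^2}\le C2^j\|H_{j+1}\|_{C^1}.$$

In particular, $M=\sup_j2^{-j(1+\gamma)}\|H_j\|_{C^1}$ is finite. Applying (B.1) to $H_j$ with $\eta=\tau2^{-j}$ gives $M\le C\tau^{-1-\gamma}+C\tau M$. A small fixed $\tau$ then gives $M\le C_\gamma$, uniformly in $H$.

Summing the bounds $\|H_{i+1}-H_i\|_\infty\le C_\gamma2^{i\gamma}$ gives $\|H_j\|_\infty\le C_\gamma2^{j\gamma}$. Write $\omega_z(h)=\sup_{0\le u\le h}\|z(\cdot-u)-z\|_1$. Since $|\int H(z_{i+1}-z_i)|\le\|H_{i+1}\|_\infty\,\omega_z(2^{-i})$, we obtain

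$$\|z_j\|\le C_\gamma2^{j\gamma}\|z\|_1,\qquad \|z-z_j\|\le C_\gamma\sum_{i\ge j}2^{i\gamma}\omega_z(2^{-i}).\tag{B.2}$$

For fixed $j$, the functions $H_j$ with $[H]\le1$ are bounded in $C^1$. So weak convergence of nonnegative densities becomes convergence in $\|\cdot\|$ after smoothing by $U_j$.

### Step 3: From Weak to Norm Convergence

An admissible $p$ extends to an entire function with $|p(x+iy)|\le e^{y^2/2}p(x)$. The functions $p(a+\cdot)/p(a)$, $a\in\mathbb R$, therefore form a normal family. In particular, each derivative of $s_p$ is bounded uniformly over admissible $p$.

Call a family of admissible functions *regular* if no locally uniform limit of its functions $p(a+\cdot)/p(a)$ is an exponential $e^{cx}$. Lattice functions with a common $m$ form a regular family. Indeed, they satisfy $|p(a+2\pi im)|/p(a)=e^{2\pi^2m^2}$, whereas a real exponential has modulus $1$ on the imaginary axis.

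**Claim.** *If $\{p_n\}$ is regular and $R_{p_n}\to z\in L^1$ weakly, then $\|R_{p_n}-z\|\to0$.*

By compactness, a regular family has constants $k$ and $c>0$ with $\max_{1\le i\le k}|s^{(i)}(x)|\ge c$ for all its scores $s$ and all $x$. Otherwise some limit would have constant score. Cut the line into intervals of a fixed small length, so that on each one some $|s^{(i)}|$ stays above $c/2$.

We use the sublevel estimate [9]: if $|w^{(i)}|\ge c$ on an interval, with $i\ge1$, then $\{|w|\le r\}$ has measure at most $C_i(r/c)^{1/i}$ there. Since $p$ varies by a bounded factor on each of our intervals, for normalized $p$ we get

$$\int_{|s'|\le r}p\le Cr^{1/k}\qquad(0<r\le1).$$

Next we use a regularized integration by parts, as in [10]. Let $K$ be continuous with $|K|\le1$, and put $G(v)=\int_v^{v+h}K$. Since $V'=-s'/s$,

$$\int G'(V)p=\int G'(V)\frac{r^2p}{s'^2+r^2}+\int G(V)\Big(\frac{pss'}{s'^2+r^2}\Big)'.$$

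The boundary terms vanish at infinity and at the zeros of $s$. Splitting at $|s'|=\sqrt r$ bounds the first term by $Cr^{1/(2k)}$. The second is at most $Ch/r^2$ in absolute value. Taking $r=h^{1/3}$ gives, uniformly over the family,

$$\omega_{R_p}(h)\le Ch^{1/(6k)}\int p\qquad(0<h\le1).\tag{B.3}$$

The weak limit $z$ inherits this bound. Choose $\gamma<1/(6k)$. By (B.2), the smoothing errors of $z$ and of all $R_{p_n}$ tend to zero uniformly as $j\to\infty$. The last observation of Step 2 proves the claim.

### Step 4: Gluing and Rounding

**Gluing.** Let $p,q$ be lattice functions. For large integers $L$, form $p+\frac12q(\cdot-L)+\frac12q(\cdot+L)$. Delete the newly added atoms in any prescribed bounded set, and call the result $p_L$.

The deleted mass tends to zero, and $p(x)\ge p(0)e^{-|x|}$. So the deletion changes the function and its derivative by $o(1)p$, uniformly. For large $L$, the $p_L$ are therefore lattice functions with a common $m$. Their scores at $x$ and at $x\pm L$ tend to $s_p(x)$ and $s_q(x)$, respectively. Dominated convergence and Step 3 give

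$$\|R_{p_L}-R_p-R_q\|\to0.\tag{B.4}$$

Let $\mathcal C$ be the $\|\cdot\|$-closure of the images of normalized lattice functions. By (B.4), $\mathcal C$ is convex.

**Rounding.** Suppose $p=\mu*\phi$ is admissible and $\sup|s_p|<1$. Round $\mu$ towards zero onto $m^{-1}\mathbb Z$, and call the resulting convolution $p^m$. The mean value theorem gives

$$|p^m-p|+|(p^m)'-p'|\le\frac Cm\{p(\cdot-2)+p(\cdot+2)\}\le\frac{C'}m\,p.$$

Thus the scores converge uniformly, $p^m$ is a lattice function for large $m$, and $R_{p^m}\to R_p$ weakly. If $\{p\}$ is regular, uniform convergence of the scores makes these $p^m$ a regular family. In that case the convergence holds in norm.

**Smoothed images lie in $\mathcal C$.** For a normalized lattice function $p$, the dilates with $0\le v\le1$ form a regular family. By rounding, each $R_p(\cdot-v)$ lies in $\mathcal C$. By Step 3, it is norm-continuous in $v$. Averaging over $v=U_j$ gives $(R_p)_j\in\mathcal C$.

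The image of any normalized admissible function is a weak limit of normalized lattice images: dilate slightly, then round. Step 2 therefore gives

$$(R_p)_j\in\mathcal C\quad\text{for every normalized admissible }p.\tag{B.5}$$

### Step 5: Correcting an Error with Little Mass

Let $p,q$ be lattice functions, and suppose $z=R_p-R_q$ satisfies $\|z\|<\epsilon$. By Hahn–Banach separation in $L^1$, the function $z$ is an $L^1$-limit of finite sums $\sum c_iR_{p_i}$, with $p_i$ normalized admissible and $\sum|c_i|\le\epsilon$.

By (B.2), $z_j$ is the norm limit of the sums $\sum c_i(R_{p_i})_j$. By (B.2) and (B.3), $\|z_j-z\|\to0$. Group the positive and negative coefficients, and use (B.5) and convexity. For every $\delta>0$, we obtain $\alpha,\beta$, each a lattice function or zero, with

$$\int(\alpha+\beta)\le\epsilon,\qquad\|z-R_\alpha+R_\beta\|<\delta/2.$$

Glue $\beta$ to $p$ and $\alpha$ to $q$. By (B.4), the new error can be made smaller than $\delta$. We have added mass at most $\epsilon$, all of it outside any prescribed bounded set.

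### Step 6: Conclusion

Take a normalized lattice function $\mu_0*\phi$, obtained for instance by dilating and rounding a smoothed Laplace density. Choose $A$ with $\mu_0[-A,A]>0.9$, and put $\epsilon_n=2^{-n}/20$.

Let $\nu_0$ be the equal mixture of $\mu_0$ and its translates by $\pm L$. For a large integer $L>4A$, (B.4) gives $\|R_{\mu_0*\phi}-R_{\nu_0*\phi}\|<\epsilon_0$. Also, every interval of length $2A$ has $\nu_0$-mass at most $0.4$.

Apply Step 5 repeatedly. At stage $n$, add mass at most $\epsilon_n$ outside $[-n,n]$ and reduce the error below $\epsilon_{n+1}$. The measures increase and converge in total variation to measures $\mu,\nu$ on locally finite subsets of $\mathbb Q$. Their Gaussian convolutions converge in $L^1$ and their scores converge pointwise. Hence $R_{\mu*\phi}=R_{\nu*\phi}$.

In particular, $\mu$ and $\nu$ have equal mass. They are not translates, since $\mu[-A,A]>0.9$ while $\nu$ gives every interval of that length mass at most $0.5$. Normalize both.

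Let $\nu'$ be $\nu$ translated by $\sqrt2$, and draw $X$ from $\frac12(\mu+\nu')$. The two supports are disjoint and locally finite. So there is a smooth positive $f$ equal to $1$ on the first and $3$ on the second. Put $Y=f(X)+N$, with $N$ independent and uniform on $[-\frac12,\frac12]$.

The conditional law of $X$ given $Y$ is $\mu$ when $Y<2$ and $\nu'$ when $Y>2$. These are not translates, so $X\not\perp Y$ and no backward ANM exists. Their Gaussian convolutions have the same score law, so $\hat\varepsilon_X\perp Y$ by (4.3). Finally, $\hat\varepsilon_Y\perp X$ by (4.2). ∎
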